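# No shallow retraction on the orthogonal manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the cost of staying exactly on the manifold of $p\times p$ orthogonal matrices. Infeasible methods such as the landing algorithm rest on the belief that every retraction is harder to compute than a few matrix products. The known argument only excludes polynomial retractions, and it fails once a single scalar division is allowed. We prove that a retraction using $s$ non-polynomial scalars needs at least $\frac12\log_2\log_2(p^2/s)-3$ successive rounds of products. The rounds may have any width, and the scalars may be arbitrary functions of the input. At constant depth, a retraction therefore needs $\Omega(p^2)$ such scalars, which is the size of the answer itself. We deduce that feasible methods built from shallow algebraic updates need polynomially many iterations on problems where the landing algorithm needs a constant number. We also show that, in large dimension, well-conditioned entrywise nonlinearities save at most a constant number of rounds in an approximate retraction.

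## 1 Introduction

We are interested in algorithms for the problem
$$\min_{X\in\mathcal O_p} f(X),\qquad \mathcal O_p=\{X\in\mathbb R^{p\times p}\mid X^\top X=I_p\}.$$
Feasible methods keep their iterates on $\mathcal O_p$, through a retraction [3] or a parametrization [16]. The usual formulas involve a matrix exponential, inverse or square root, or a long product of rotations or reflections. Their parallel cost is a recognized bottleneck [17].

Ablin and Peyré [1] avoided this cost by giving up feasibility. A step of their landing algorithm takes two rounds of matrix products, whatever the dimension. The method is now known to match the convergence rate of Riemannian gradient descent [2], and it has many descendants and relatives [10, 21, 25].

This line of work assumes that a retraction cannot be made equally cheap. The only lower bound we know that addresses all retractions is [1, Proposition 3]: a retraction is never a polynomial. This leaves a large gap. On the sphere, one normalization gives a retraction. On $\mathcal O_p$, the Cayley retraction is a polynomial divided by one scalar. Nothing excluded a formula made of a few products and a few normalizations, which would remove the main motivation for landing.

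In this work, we prove that **no such formula exists**. Suppose that a map into $\mathcal O_p$ is a polynomial of degree $d$ whose coefficients depend on $s$ auxiliary scalars. We show that its differential has rank at most
$$3\cdot27^d\,p^2\,(s/p^2)^{1/(2d)},$$
however many parameters it has. No symmetry or conditioning is assumed. A retraction has rank $p(p-1)/2$, so it needs $\Omega(\log\log p)$ rounds of products whenever $s\le p^{2-\gamma}$ for a fixed $\gamma>0$. When the depth of an update is fixed instead, the loss is polynomial: with $O(p)$ normalizations per step, $\Omega(p^{1/(2d)}/\log p)$ feasible steps can be needed to match $O(1)$ landing steps.

Earlier obstructions concern special cases. Counting parameters shows that some orthogonal layers cannot cover the group [23], but says nothing once there are $p^2$ parameters. The Hurwitz–Radon theorem treats linear matrices divided by a scalar [20]. Wood's theorem [24] implies that a polynomial map from the unit sphere of $\mathbb R^N$ to $\mathcal O_p$ is constant when $N\ge2p$, which treats forms divided by a power of the norm. Constant-depth circuit lower bounds [18] apply to specific polynomials such as the determinant, and they hold over $\mathbb C$. Our theorem is false over $\mathbb C$ (Section 3.3).

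Section 2 describes the model. Section 3 gives the lower bound and its consequences. The main text contains the short arguments and outlines the others, which are proved in full in the appendix.

**Notation.** $\mathrm{Skew}_p$ is the space of skew-symmetric matrices, and $\mathrm{Skew}(M)=\frac12(M-M^\top)$. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. For complex matrices, $M^\top$ is the transpose without conjugation.

## 2 Preliminaries

### 2.1 Retractions and the landing algorithm

A retraction at $X\in\mathcal O_p$ sends a tangent vector $AX$, with $A\in\mathrm{Skew}_p$, to a point of $\mathcal O_p$ equal to $X+AX+o(\|A\|)$. Multiplying by the constant matrix $X^\top$ reduces to $X=I_p$. We therefore call *retraction* any map $R$, defined near $0\in\mathrm{Skew}_p$, such that
$$R(A)\in\mathcal O_p,\qquad R(A)=I_p+A+o(\|A\|).$$
The landing algorithm [1] iterates
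$$X_{k+1}=X_k-\eta\left(\mathrm{Skew}(\nabla f(X_k)X_k^\top)+\lambda(X_kX_k^\top-I_p)\right)X_k .$$

### 2.2 The cost of a map

**Definition 1 (Type).** Let $U\subset\mathbb R^N$ be open and $d,s\ge1$. A map $R:U\to\mathbb R^{p\times p}$ has *type $(d,s)$* if
$$R(x)=P(x,z(x)),\qquad P(x,z)=\sum_{|\alpha|\le d}x^\alpha C_\alpha(z),$$
for a function $z:U\to\mathbb R^s$ and real matrix-valued functions $C_\alpha$. The type is *smooth* if $z$ and the $C_\alpha$ are $C^\infty$.

Consider a program that uses linear maps, products of any kind (matrix, entrywise or tensor), and non-polynomial operations that return $s$ scalars in total. Say that it has $\ell$ *rounds* if each chain of dependent instructions contains at most $\ell$ products. A product at most doubles the degree, so the output has type $(2^\ell,s)$, with polynomial $C_\alpha$.

The scalars can be inverse norms of rows and columns, eigenvalues, determinants, or factorizations of small blocks. We do not charge for computing them.

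| Map | Type $(d,s)$ |
|---|---|
| Householder reflection | $(2,\,1)$ |
| Product of $m$ reflections, in compact WY form [17] | $(2,\,m(m+1)/2)$ |
| Cayley retraction, by Cramer's rule | $(p,\,1)$ |
| Exponential retraction, by Cayley–Hamilton | $(p-1,\,p)$ |
| Any retraction | $(1,\,p^2)$ |

*Table 1: Types of some maps into $\mathcal O_p$.*

### 2.3 Codimension of cones

A *cone* is a nonempty Zariski closed subset of $\mathbb C^n$ that is stable under scalar multiplication. Its codimension is the least codimension of its irreducible components. If a connected algebraic group preserves a closed set, it preserves each component. We use three classical facts [19, Chapter I], [6, Theorem 10.4].

- **(F1)** If $V,V'\subset\mathbb C^n$ are irreducible and meet, then $\operatorname{codim}(V\cap V')\le\operatorname{codim}V+\operatorname{codim}V'$. This holds for any two cones, since all their components contain $0$. In particular, a homogeneous equation of positive degree raises the codimension of a cone by at most one.
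- **(F2)** In a closed algebraic family of cones, the parameters where the codimension is at most a given number form a closed set.
- **(F3)** A connected solvable algebraic group acting on a nonempty projective variety has a fixed point.

For a homogeneous polynomial map $F$ on $\mathbb C^N$, or a list of such maps, we define
$$Z_k(F)=\{L\in\mathbb C^{N\times k}\mid F(Lt)=0\text{ for all }t\in\mathbb C^k\},\qquad c_k(F)=\operatorname{codim}Z_k(F).$$
Thus $c_k(F)$ is the number of conditions needed to make $F$ vanish on the span of $k$ vectors. It is nondecreasing in $k$, because $Z_{k+1}(F)\subset Z_k(F)\times\mathbb C^N$. By (F1), $c_k(F,G)\le c_k(F)+c_k(G)$. If $F$ is linear, then $c_k(F)=k\operatorname{rank}F$, where the rank is that of the linear map $F$.

## 3 The cost of a retraction

**Theorem 1 (Shallow maps have low rank).** *Let $R:U\to\mathbb R^{p\times p}$ have smooth type $(d,s)$, and assume that $R^\top R$ is constant. Then, at every $x\in U$,*
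$$\operatorname{rank}DR(x)\le3\cdot27^d\,p^2\,(s/p^2)^{1/(2d)}.$$

For instance, an exactly orthogonal layer built from $\ell$ rounds of products and $O(p)$ normalizations has $O_\ell(p^{2-2^{-\ell-1}})$ degrees of freedom. Applied to retractions, the theorem gives our main result.

**Theorem 2 (No shallow retraction).** *Let $p\ge2$, and let $R$ be a retraction of type $(d,s)$. Assume either that the type is smooth, or that the $C_\alpha$ are polynomials and $z$ is an arbitrary function. Then*
$$\boxed{\,s\ge2^{-17d^2}p^2\,}.$$
*In particular, a program that computes a retraction with $s<p^2$ non-polynomial scalars has at least $\frac12\log_2\log_2(p^2/s)-3$ rounds.*

*Proof.* In the smooth case, $DR(0)$ has rank $p(p-1)/2\ge p^2/4$. Theorem 1 gives $(p^2/s)^{1/(2d)}\le12\cdot27^d\le324^d$, and $324^2<2^{17}$. Appendix A.2 reduces the case of an arbitrary $z$ to the same computation. The last claim follows by taking $d=2^\ell$. ∎

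For fixed $d$, the order $p^2$ is optimal, by the last row of Table 1.

### 3.1 Cancellation property

The argument of [1] comes down to the fact that a real polynomial matrix with $F^\top F=0$ is zero. To use it here, we would like to restrict $R$ to a subspace on which $z$ is constant. There may be no real subspace of this kind, as $z(x)=\|x\|^2$ shows. There are many complex ones, but over $\mathbb C$ the equation $F^\top F=0$ no longer forces $F=0$.

The next proposition restores this implication in terms of codimension. The important point is that its last term does not grow with $k$ or $N$.

**Proposition 3 (Cancellation).** *Let $F:\mathbb C^N\to\mathbb C^{p\times p}$ be a homogeneous polynomial map of degree $e\ge1$ with real coefficients. If $(3k)^e\le p$, then*
$$c_k(F)\le2\,c_{3k}(F^\top F)+2\cdot3^e\,p^2 .$$

*Sketch of proof.* Split a point of $Z_{3k}(F^\top F)$ into two groups of columns $(Y,X)$. If $F(Yt+Xu)v$ does not depend on $u$, then $F(Xu)^\top$ kills all the vectors $F(Yt)v$. Choosing the vectors $v$ greedily, we impose $O(3^ep)$ equations per dimension killed, hence $O(3^ep^2)$ in total.

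This yields a subspace $W$ and two cones of small codimension. On the first, $F^\top W=0$. On the second, the columns of $F$ lie in $W$. Since $F$ is real, we can conjugate the first cone, and $F$ vanishes where the conjugate meets the second cone. ∎

The full proof is in Appendix A.1. It borrows three classical devices: the removal of mixed terms from the theory of forms in many variables [4], Flanders' maximal rank argument [9], and the Borel-fixed subspaces used for generic initial ideals [8, §15.9].

*Proof of Theorem 1.* Let $k=\lfloor3^{-d}(p^2/s)^{1/(2d)}\rfloor$. If $k=0$, the claimed bound exceeds $p^2$, so assume $k\ge1$. Set $k_e=3^ek$. Then $sk_d^{2d}\le p^2$, and $k_e^{\,e}\le p$ for $e\le d$.

Let $R_j$ and $z_j$ be the homogeneous terms of degree $j$ in the Taylor series of $R$ and $z$ at $x$. We extend them to complex arguments and define
$$a_e=c_{k_e}(R_{e+1},\dots,R_{2d}),\qquad 0\le e\le d.$$

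Suppose that $z_1,\dots,z_{2d}$ vanish on the image of $L$. Then the formal series $R(x+Lt)$ agrees up to order $2d$ with $P(x+Lt,z(x))$, which has degree at most $d$. So $R_{d+1},\dots,R_{2d}$ vanish on the image of $L$. Counting the coefficients of the polynomials $z_j(Lt)$ gives
$$a_d\le s\sum_{j=1}^{2d}k_d^{\,j}\le\tfrac32p^2 .$$

Let $1\le e\le d$. Since $R^\top R$ is constant, $\sum_{i+j=2e}R_i^\top R_j=0$. Every term other than $R_e^\top R_e$ has a factor with index in $\{e+1,\dots,2d\}$. Hence $c_{k_e}(R_e^\top R_e)\le a_e$, and Proposition 3 gives
$$a_{e-1}\le c_{k_{e-1}}(R_e)+a_e\le3a_e+2\cdot3^ep^2 .$$
Unrolling this inequality, we find
$$k\operatorname{rank}DR(x)=c_k(R_1)\le a_0\le\left(\tfrac32\,3^d+\tfrac34\,9^d\right)p^2\le\tfrac54\,9^dp^2 .$$
We conclude with $k\ge\frac12\,3^{-d}(p^2/s)^{1/(2d)}$. ∎

### 3.2 Convergence of feasible methods

A feasible method need not use a retraction. It can instead apply many cheap orthogonal updates $X_k=R_k(x_k)X_{k-1}$, as coordinate methods do. We bound the number of updates needed, even when the inputs $x_k$ are chosen with full knowledge of the solution.

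We call $R:U\to\mathcal O_p$ an *algebraic update of type $(d,s)$* if it has smooth type $(d,s)$ and satisfies two conditions:

- $P$ is a polynomial in $(x,z)$ of total degree at most $p$;
- $z$ solves a system $q(x,z(x))=0$ of $s$ polynomial equations of degree at most $p$, with $\partial q/\partial z$ invertible at each $(x,z(x))$.

This includes programs with $\ell<\log_2p$ rounds whose non-polynomial operations are divisions and square roots of positive numbers. For these, the system is triangular, with equations $z_ig_i=1$ or $z_i^2=g_i$.

**Theorem 4 (Landing versus feasible updates).** *There are absolute constants $\rho,c>0$ with the following property. For $\|B-I_p\|_{\rm op}\le\rho$, let $X_*$ be the minimizer of $f(X)=\frac12\|X-B\|^2$ on $\mathcal O_p$.*

1. *For every such $B$, the landing algorithm with $X_0=I_p$, $\eta=1$ and $\lambda=\frac12$ satisfies $\|X_K-X_*\|\le2^{-K}\sqrt p$.*
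2. *Let $p\ge1/c$, and let $R_1,\dots,R_K$ be algebraic updates of type $(d,s)$, with*
$$K\le c\,27^{-d}\,\frac{(p^2/s)^{1/(2d)}}{\log p}.$$
*Then there is such a $B$ for which $\|R_K(x_K)\cdots R_1(x_1)-X_*\|\ge c\sqrt p$ for all inputs $x_1,\dots,x_K$.*

*Sketch of proof.* The landing step is a contraction in operator norm near $I_p$. By Theorem 1 and Bézout's inequality, the image of an algebraic update lies in a variety of small dimension and controlled degree, so it has a small net. Products of $K$ such nets are too few to approximate all the solutions. ∎

Take $d$ fixed and $s=O(p)$. An accuracy that landing reaches in a constant number of iterations then requires $\Omega(p^{1/(2d)}/\log p)$ feasible updates. Momentum and second-order information do not help, since they only affect the inputs $x_k$.

### 3.3 A lower bound for other manifolds?

**Stiefel manifold.** An $n\times p$ matrix with orthonormal columns can be padded with zeros into an $n\times n$ matrix with constant Gram matrix, so Theorem 1 applies. For $n\ge2$, the manifold has dimension at least $np/4$. A retraction of smooth type $(d,s)$ therefore satisfies
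$$s\ge2^{-17d^2}\,n^2\,(p/n)^{2d}.$$
For $d=1$, this reads $s\ge2^{-17}p^2$. The polar retraction $(X+\xi)(I_p+\xi^\top\xi)^{-1/2}$ has type $(1,p(p+1)/2)$, so Theorem 1 is sharp up to a constant when $d=1$.

**Other compact manifolds.** For even $p$, the unitary group of size $p/2$ embeds in $\mathcal O_p$. So does the Grassmannian of $p/2$-planes, represented by reflections. Both have dimension $p^2/4$, so their retractions of smooth type obey the bound of Theorem 2.

**Indefinite forms.** The situation changes completely when the quadratic form is not positive.

**Proposition 5 (A shallow retraction on the split group).** *For even $p$, the groups $\mathrm O(p,p)$ and $\mathrm O_{2p}(\mathbb C)$ have a polynomial retraction of degree at most $8$, computed in three rounds.*

The retraction is a product of eight unipotent matrices. Such products are standard in the theory of sprays [11] and in parametrizations of the symplectic group [14]. The proposition shows that any proof of Theorem 2 must distinguish $\mathbb R$ from $\mathbb C$. Ours does so in the last step of Proposition 3.

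### 3.4 Entrywise operations and numerical errors

Theorem 2 leaves two options open: applying a nonlinear function to all $p^2$ entries, and accepting a small orthogonality error. We treat both under a conditioning assumption.

A *stable program* of length $T$ and constant $\kappa$ starts from $M_0=A\in\mathrm{Skew}_p$. It computes $p\times p$ matrices $M_1,\dots,M_T$, each by one of the following instructions, with $u,v<t$:

- $M_t=C_t+\sum_{u<t}\mathcal L_{t,u}(M_u)$, with $C_t$ constant and linear maps such that $\|\mathcal L_{t,u}(M)\|\le\kappa\|M\|$;
- $M_t=M_uM_v$, where both factors have operator norm at most $\kappa$ when $A=0$;
- $(M_t)_{ij}=\varphi_{t,ij}((M_u)_{ij})$, with $|\varphi_{t,ij}'|\le\kappa$ and $|\varphi_{t,ij}''|\le\kappa\sqrt p$.

The last bound allows functions that are nonlinear at scale $p^{-1/2}$, the typical size of an entry of an orthogonal matrix. Rounds count only the matrix products.

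**Proposition 6 (Error of a stable program).** *Suppose that a stable program with $\ell$ rounds outputs $R(A)=I_p+A+o(\|A\|)$, and let $d=2^\ell$. Then*
$$\sup_{\|A\|_{\rm op}\le1}\|R(A)^\top R(A)-I_p\|_{\rm op}\ge(4d)^{-2d}-Cp^{-1/2},$$
*where $C$ depends only on $T$ and $\kappa$.*

*Sketch of proof.* On a random input of rank two, the perturbation of each $M_t$ is spread over all its entries. Entrywise functions then act almost linearly, as they do in spiked matrix models [15]. The output is thus close to a polynomial of degree $d$ in the step size, and classical polynomial inequalities apply. ∎

The Taylor polynomial of $\exp$ of degree $d$ takes $\ell$ rounds and has orthogonality error at most $6/(d+1)!$. Hence, for programs of bounded length and conditioning as $p\to\infty$, the least number of rounds that gives a small error $\varepsilon$ is
$$\log_2\log(1/\varepsilon)-\log_2\log\log(1/\varepsilon)+O(1).$$

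**Discussion.** With $o(p^2)$ non-polynomial scalars, no retraction has bounded depth, whereas a landing step always has two rounds. The results are asymptotic, and the constants are too weak to predict running times at current matrix sizes. We do not claim that the order $\log\log p$ is tight. We also leave open the case of exact programs that combine order $p^2$ entrywise nonlinearities with unbounded conditioning.

## A Proofs

### A.1 Proof of Proposition 3

Let $c=c_{3k}(F^\top F)$, $M=\binom{3k+e-1}{e}$ and $\mu=\binom{k+e-1}{e}$. Then $M\le(3k)^e\le p$ and $M/\mu\le3^e$.

Let $S=\mathrm{Sym}^e(\mathbb C^{2k})$, so that $\dim S\le p$. For $Y\in\mathbb C^{N\times2k}$, let $F_Y:S\to\mathbb C^{p\times p}$ be the linear map such that $F_Y(t^e)=F(Yt)$. For subspaces $W\subset\mathbb C^p$ and $E\subset S$, define the cones
$$\mathcal A(W)=\{X\in\mathbb C^{N\times k}\mid F(Xu)^\top w=0\text{ for all }u\in\mathbb C^k,\ w\in W\},$$
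$$\mathcal B(W,E)=\{Y\in\mathbb C^{N\times2k}\mid \operatorname{Im}F_Y(\sigma)\subset W\text{ for all }\sigma\in E\}.$$

**Step 1: splitting the columns.** Let $\mathcal Z$ be an irreducible component of $Z_{3k}(F^\top F)$ of codimension $c$. It is stable under right multiplication by $\mathrm{GL}_{3k}(\mathbb C)$. Being closed, it is stable under right multiplication by every $3k\times3k$ matrix.

Write its points as $(Y,X)$, with $2k$ and $k$ columns. The closed set $\mathcal Y=\{Y\mid(Y,0)\in\mathcal Z\}$ contains the projection of $\mathcal Z$, so it has codimension at most $c$. For each $Y\in\mathcal Y$, the fiber $\mathcal X_Y=\{X\mid(Y,X)\in\mathcal Z\}$ is a cone. By (F1), it has codimension at most $c$ in $\mathbb C^{N\times k}$.

**Step 2: a subspace attached to $Y$.** Fix $Y\in\mathcal Y$ and set $W_0=0$. Given $W_{i-1}$, consider the linear maps
$$T_v:S\to\mathbb C^p/W_{i-1},\qquad \sigma\mapsto F_Y(\sigma)v .$$
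Choose $v_i\in\mathbb C^p$ that maximizes $\operatorname{rank}T_v$, and set $W_i=W_{i-1}+F_Y(S)v_i$. Stop at the first index $m$ where this rank is less than $\mu$. Each earlier step adds at least $\mu$ dimensions, so $m\le p/\mu+1$.

Let $W=W_m$ and $E=\ker T_{v_m}$, where $T$ now denotes the maps of the last step. Then $\operatorname{codim}E<\mu$.

We claim that $Y\in\mathcal B(W,E)$. Otherwise, there are $\sigma\in E$ and $v$ with $T_v\sigma\notin\operatorname{Im}T_{v_m}$. Choose $\sigma_1,\dots,\sigma_r$ whose images under $T_{v_m}$ form a basis of $\operatorname{Im}T_{v_m}$. For small $\tau\ne0$, the vectors $T_{v_m+\tau v}\sigma_j$ and $\tau^{-1}T_{v_m+\tau v}\sigma=T_v\sigma$ are linearly independent. This contradicts the choice of $v_m$.

**Step 3: the cone $\mathcal A(W)$ is large.** On $X\in\mathcal X_Y$, impose the following identities in $(t,u)$:
$$F(Yt+Xu)v_i=F(Yt)v_i,\qquad i=1,\dots,m.$$
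Comparing coefficients gives at most $mpM\le(3^e+1)p^2$ equations, each homogeneous of positive degree in $X$.

For a solution $X$, the vanishing of $F^\top F$ at $Yt+Xu$ gives $F(Yt+Xu)^\top F(Yt)v_i=0$. The part of degree $e$ in $u$ of this identity is
$$F(Xu)^\top F(Yt)v_i=0 .$$
The powers $t^e$ span $S$, so the vectors $F(Yt)v_i$ span $W$. Hence $X\in\mathcal A(W)$, and (F1) gives
$$\operatorname{codim}\mathcal A(W)\le a:=c+(3^e+1)p^2 .$$

**Step 4: making $W$ independent of $Y$.** Consider all the triples $(Y,W,E)$ such that
$$Y\in\mathcal Y\cap\mathcal B(W,E),\qquad\operatorname{codim}E<\mu,\qquad\operatorname{codim}\mathcal A(W)\le a .$$
The pair $(W,E)$ ranges over finitely many products of two Grassmannians, and each product has dimension at most $p^2/2$. By (F2), the triples form a closed set. By Steps 2 and 3, this set projects onto $\mathcal Y$, so its dimension is at least $\dim\mathcal Y$.

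Some pair $(W,E)$ therefore has a nonempty fiber of dimension at least $\dim\mathcal Y-p^2/2$. For this pair,
$$\operatorname{codim}E<\mu,\qquad\operatorname{codim}\mathcal A(W)\le a,\qquad\operatorname{codim}\mathcal B(W,E)\le b:=c+p^2/2 .$$
We fix this $W$ from now on.

**Step 5: normalizing $E$.** For $g\in\mathrm{GL}_{2k}(\mathbb C)$, we have $F_{Yg}(\sigma)=F_Y(g\sigma)$. Hence $\mathcal B(W,gE)$ and $\mathcal B(W,E)$ have the same codimension. By (F2), the subspaces $E'$ with $\dim E'=\dim E$ and $\operatorname{codim}\mathcal B(W,E')\le b$ form a nonempty, closed, invariant subset of a Grassmannian. By (F3), we may assume that $E$ is stable under the invertible upper triangular matrices.

Let $\epsilon_1,\dots,\epsilon_{2k}$ be the canonical basis. Stability under diagonal matrices implies that $E$ is spanned by monomials in the $\epsilon_i$. The upper triangular Lie algebra contains the operators $\epsilon_i\,\partial/\partial\epsilon_j$ for $i<j$. So replacing a factor $\epsilon_j$ by $\epsilon_i$, with $i<j$, keeps a monomial in $E$.

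There are $\mu$ monomials of degree $e$ in $\epsilon_{k+1},\dots,\epsilon_{2k}$. Since $\operatorname{codim}E<\mu$, one of them lies in $E$. Replacing its factors one at a time shows that $E$ contains every monomial of degree $e$ in $\epsilon_1,\dots,\epsilon_k$.

The first $k$ columns of any $Y\in\mathcal B(W,E)$ therefore lie in the cone
$$\mathcal B'=\{X\in\mathbb C^{N\times k}\mid\operatorname{Im}F(Xu)\subset W\text{ for all }u\in\mathbb C^k\}.$$
It follows that $\operatorname{codim}\mathcal B'\le b$.

**Step 6: conjugation.** Let $\mathcal A'$ be the complex conjugate of $\mathcal A(W)$. It is a cone of the same codimension. Since $F$ has real coefficients, every $X\in\mathcal A'$ satisfies $F(Xu)^\top\bar w=0$ for all $u$ and all $w\in W$.

Take $X\in\mathcal A'\cap\mathcal B'$, and let $w$ be a column of $F(Xu)$. Then $w\in W$, so $w^\top\bar w=0$ and $w=0$. Thus $\mathcal A'\cap\mathcal B'\subset Z_k(F)$, and (F1) gives
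$$c_k(F)\le a+b=2c+\left(3^e+\tfrac32\right)p^2\le2c+2\cdot3^ep^2 .\qquad∎$$

### A.2 Proof of Theorem 2 for arbitrary scalars

Let $P$ be a polynomial. For small $A\ne0$, define
$$m(A)=\inf\{\|P(A,z)-I_p-A\|\ :\ z\in\mathbb R^s,\ P(A,z)\in\mathcal O_p\}.$$
This function is semialgebraic, and $m(A)=o(\|A\|)$ because $R$ is a retraction.

A semialgebraic surjection has a semialgebraic section, and a semialgebraic map on an open set is $C^\infty$ on a dense open semialgebraic subset [5]. Hence there is a semialgebraic function $\hat z$, smooth on such a subset $U$ of a ball around $0$, for which $\hat R(A)=P(A,\hat z(A))$ satisfies
$$\hat R(A)\in\mathcal O_p,\qquad\|\hat R(A)-I_p-A\|\le m(A)+\|A\|^2 .$$

Suppose that $D\hat R$ has rank less than $p(p-1)/2$ on all of $U$. By Sard's theorem, the semialgebraic set $\mathrm{Skew}(\hat R(U))$ has measure zero in $\mathrm{Skew}_p$. It therefore lies in the zero set of a nonzero polynomial $g$.

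Given $A$, choose $A_\tau\in U$ with $A_\tau=\tau A+o(\tau)$ as $\tau\to0$. Then $\mathrm{Skew}(\hat R(A_\tau))=\tau A+o(\tau)$, so the lowest nonzero homogeneous part of $g$ vanishes at $A$. Since $A$ is arbitrary, this is a contradiction.

So $\hat R$ has smooth type $(d,s)$ on $U$ and rank $p(p-1)/2$ at some point. The computation in the main text applies at that point. ∎

### A.3 Proof of Theorem 4

**The landing algorithm.** A step is given by the map
$$\Phi(X)=X+\mathrm{Skew}(BX^\top)X-\tfrac12(XX^\top-I_p)X .$$
For $B=X=I_p$, its differential is $H\mapsto H+\mathrm{Skew}(H^\top)-\frac12(H+H^\top)$, which is zero. In general, $D\Phi(X)[H]$ is a fixed combination of products of $B$, $X$, $H$ and their transposes. So there is an absolute constant $C_0\ge1$ such that
$$\|D\Phi(X)[H]\|_{\rm op}\le C_0\left(\|B-I_p\|_{\rm op}+\|X-I_p\|_{\rm op}\right)\|H\|_{\rm op}$$
whenever both distances are at most $1$. Take $\rho=1/(10C_0)$.

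The minimizer $X_*$ is the polar factor of $B$. It is fixed by $\Phi$, and $\|X_*-I_p\|_{\rm op}\le2\rho$. On the operator norm ball of radius $2\rho$ around $X_*$, the map $\Phi$ is $\frac12$-Lipschitz. Hence $\|X_K-X_*\|_{\rm op}\le2^{-K}$, which proves the first claim.

**A net for one update.** The case $K=0$ of the second claim follows from the covering bound on the solutions given below. We assume $K\ge1$, so that $s\le p^2$ and $K\le p$. Let $r$ be the bound of Theorem 1, and note that $r\ge s$.

Let $R$ be an algebraic update, and let $V_i$ be the irreducible components of the complex variety $\{q=0\}$ that meet the graph of $z$. Bézout's inequality [12] gives $\sum_i\deg V_i\le p^s$.

Near a point of this graph, $V_i$ is the graph of a holomorphic extension of $z$, by the implicit function theorem. The minors of $DR$ of size greater than $r$ vanish at real points, so they also vanish for the extension. The closure $V_i'$ of $P(V_i)$ therefore has dimension $j\le r$.

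Cutting $V_i'$ by $j$ generic affine hyperplanes gives $\deg V_i'$ points of $P(V_i)$. Their preimage in $V_i$ has at most $p^j\deg V_i$ components, again by Bézout's inequality. Thus $\sum_i\deg V_i'\le p^{s+r}$.

Let $\omega_j$ be the volume of the unit ball of $\mathbb C^j$. In a ball of radius $t$, an irreducible complex variety of dimension $j$ and degree $\Delta$ has $2j$-dimensional volume at most $\Delta\omega_jt^{2j}$. This volume is at least $\omega_jt^{2j}$ if the center lies on the variety [7].

Since $\mathcal O_p$ lies in the ball of radius $\sqrt p$, an $\varepsilon$-separated subset of $V_i'\cap\mathcal O_p$ has at most $\deg V_i'\,(1+2\sqrt p/\varepsilon)^{2r}$ points. So $R(U)$ has an $\varepsilon$-net in $\mathcal O_p$ of size at most
$$p^{s+r}(1+2\sqrt p/\varepsilon)^{2r}.$$

**The set of solutions is large.** Let $\nu=p(p-1)/2$. Among the $2^\nu$ skew-symmetric matrices $S$ with off-diagonal entries $\pm1$, at least half satisfy $\|S\|_{\rm op}\le C_1\sqrt p$, for an absolute constant $C_1$ [22, §4.4]. For each of these, set
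$$A=\frac{\rho\,S}{2C_1\sqrt p},\qquad B=A+(I_p+A^2)^{1/2}.$$
Then $B$ is orthogonal, $\|B-I_p\|_{\rm op}\le\rho$, $X_*=B$ and $\mathrm{Skew}(B)=A$.

Let $c_0=\rho/(12C_1)$. If two of these solutions lie in a ball of radius $2c_0\sqrt p$, then $\|S-S'\|\le2p/3$. So $S$ and $S'$ differ in at most $p^2/18\le\nu/4$ entries above the diagonal. By Hoeffding's inequality, such a ball contains at most $2^\nu\exp(-\nu/8)$ of the solutions. At least $\frac12\exp(\nu/8)$ balls are needed to cover them.

**Conclusion.** Take $\varepsilon=c_0\sqrt p/K$. Errors add in a product of orthogonal matrices. The products $R_K(x_K)\cdots R_1(x_1)$ therefore have a $c_0\sqrt p$-net of size at most
$$\exp(C_2Kr\log p)\le\exp(3C_2c\,p^2),$$
with $C_2$ absolute. If every solution were within $c_0\sqrt p$ of a product, this many balls of radius $2c_0\sqrt p$ would cover the solutions. This is impossible when $c\le c_0$ is small enough and $p\ge1/c$. ∎

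### A.4 Proof of Proposition 5

For the form $\left[\begin{smallmatrix}0&I_p\\I_p&0\end{smallmatrix}\right]$, the Lie algebra $\mathfrak g$ of $\mathrm O(p,p)$ consists of the matrices $\left[\begin{smallmatrix}\alpha&\beta\\\gamma&-\alpha^\top\end{smallmatrix}\right]$ with $\beta,\gamma\in\mathrm{Skew}_p$. If $G\in\mathfrak g$ and $G^2=0$, then $I+G=\exp(G)$ lies in the group.

It suffices to span $\mathfrak g$ by eight linear spaces of square-zero matrices. We can then split $A=\sum_iG_i(A)$ linearly along these spaces, and take $R(A)=\prod_{i=1}^8(I+G_i(A))$.

Two spaces are given by the blocks $\beta$ and $\gamma$. A third is the line through $\left[\begin{smallmatrix}-C^2&C\\-C^3&C^2\end{smallmatrix}\right]$, for a fixed nonzero $C\in\mathrm{Skew}_p$. Its block $\alpha$ has nonzero trace.

It remains to span the traceless matrices $\alpha$, of size $p=2m$, by five square-zero spaces. We embed these in $\mathfrak g$ by $\alpha\mapsto\operatorname{diag}(\alpha,-\alpha^\top)$. Take the two off-diagonal $m\times m$ blocks, and the spaces
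$$\left\{\begin{bmatrix}-HD&H\\-DHD&DH\end{bmatrix}:H\in\mathbb R^{m\times m}\right\},\qquad D\in\{I_m,D_1,D_2\},$$
where $D_1$ is diagonal with distinct entries and $D_2$ is the cyclic shift.

The span of these five spaces contains $\operatorname{diag}(-H,H)$ and $\operatorname{diag}(0,D_iH-HD_i)$. Only scalar matrices commute with both $D_1$ and $D_2$. By trace duality, these commutators therefore span the traceless $m\times m$ matrices, which proves the claim for $\mathrm O(p,p)$.

The same polynomial identity holds over $\mathbb C$, where the form is equivalent to the standard one. ∎

### A.5 Proof of Proposition 6

Below, $C$ denotes constants that depend only on $T$ and $\kappa$. We may assume that $p$ is large.

**The linearized program.** Replace each $\varphi_{t,ij}$ by its first-order expansion at the value that its argument takes for $A=0$. The new program has the same values and first derivatives at $A=0$. It computes polynomials
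$$\hat M_t(A)=M_t(0)+\sum_{j\ge1}D_{t,j}(A^{\otimes j}),$$
and $\hat M_T$ has degree at most $d$. Here $D_{t,j}$ is a linear map from $(\mathbb R^{p\times p})^{\otimes j}$ to $\mathbb R^{p\times p}$.

As a linear map on $\mathbb R^{p\times p}\otimes\mathbb R^{p\times p}$, matrix multiplication has norm $\sqrt p$. Induction on $t$ then gives
$$\|D_{t,j}\|_{\rm op}\le Cp^{(j-1)/2},\qquad\|D_{t,j}(A^{\otimes j})\|\le C\|A\|^j .$$

**A delocalized input.** Let $H=(gh^\top-hg^\top)/p$, with $g,h$ independent standard Gaussian vectors. By Wick's formula [13], $p^jH^{\otimes j}$ is a signed sum of at most $C$ terms. Up to a permutation of indices, each term is the tensor product of $j-i$ identity matrices with a Wick product of order $2i$, for some $0\le i\le j$.

The inner product of such a term with a unit tensor $Z$ has $L^2$ norm at most $Cp^{(j-i)/2}$, and it is centered when $i\ge1$. Hence
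$$\|\mathbb E\,H^{\otimes j}\|\le Cp^{-j/2},\qquad\operatorname{Var}\langle Z,H^{\otimes j}\rangle\le Cp^{-j-1}.$$
So the mean of $D_{t,j}(H^{\otimes j})$ has norm at most $Cp^{-1/2}$, and each entry has variance at most $Cp^{-2}$. By Gaussian hypercontractivity [13], each entry has fourth central moment at most $Cp^{-4}$. Moreover, $\|H\|_{\rm op}\to1$ in probability.

By Markov's inequality, we can fix $H$ with the following property. For $A_\theta=\theta H/\|H\|_{\rm op}$, all $|\theta|\le1$ and all $t$, there is a decomposition
$$\hat M_t(A_\theta)-M_t(0)=m+\xi,\qquad\|m\|\le Cp^{-1/2},\qquad\sum_{a,b}\xi_{ab}^4\le Cp^{-2}.$$
Since $H$ has rank two, we also have $\|A_\theta\|\le\sqrt2$.

**Comparison of the two programs.** At a displacement $m_{ab}+\xi_{ab}$, the error in the first-order expansion of $\varphi_{t,ab}$ is at most $2\kappa|m_{ab}|+\kappa\sqrt p\,\xi_{ab}^2$. These errors form a matrix of norm at most $Cp^{-1/2}$.

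Linear and entrywise instructions are Lipschitz, and the factors of each product have operator norm at most $C$. Induction on $t$ therefore gives $\|M_t(A_\theta)-\hat M_t(A_\theta)\|\le Cp^{-1/2}$.

**Conclusion.** Let $\varepsilon$ be the supremum in the statement, and let $Q(\theta)=\hat M_T(A_\theta)$. Then $Q$ has degree at most $d$ and $\|Q'(0)\|_{\rm op}=1$. On $[-1,1]$, we have $\|Q^\top Q-I_p\|_{\rm op}\le\varepsilon+Cp^{-1/2}$.

Suppose that this bound is at most $(4d)^{-2d}$. A polynomial of degree at most $2d$ that is bounded by $1$ on $[-1,1]$ is bounded by $(4d)^{2d}$ on $[-2d,2d]$, by the extremal property of Chebyshev polynomials. Hence $\|Q\|_{\rm op}\le\sqrt2$ on $[-2d,2d]$. Bernstein's inequality then gives $\|Q'(0)\|_{\rm op}\le\sqrt2\,d/(2d)<1$, a contradiction. ∎
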